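# How the Unsampled Data Determine the Stability of SGD: A Short Proof of the Wu–Ma–E Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The criterion of Wu, Ma and E for the linear stability of stochastic gradient descent (SGD) is given a simpler proof, including its converse in dimension one. The centered Hessians in a mini-batch sum to the negative of those outside it. The square of the mini-batch noise is therefore a sum of $B(n-B)$ identically distributed terms, and the criterion follows by counting them. No inclusion probabilities are computed, and diagonal and off-diagonal terms are never separated. The proof quotes no earlier result.

## 1 Introduction

An over-parameterized model has many global minima, and SGD is stable at only some of them. Wu, Ma and E [7] gave a sufficient condition for stability, which is also necessary in dimension one. For $n$ training examples and batch size $B$, it adds a noise term to the condition for gradient descent, with weight

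$$\frac{n-B}{B(n-1)}.$$

Finding this weight is the only real work in the proof. The usual derivations expand a square into diagonal and off-diagonal terms, evaluate the two kinds separately, and recombine them. The factor $n-B$ appears only at the end, by cancellation. But $n-B$ is the number of examples left out of the batch. Can we obtain it by counting those examples?

We show that we can, by multiplying the batch by its complement instead of by itself. We first illustrate this on a toy example, then state the theorem and compare the argument with earlier ones. The complete proof is in Appendix A. The theorem is due to [7], and the variance formula behind it is classical. Our contribution is the shorter derivation.

## 2 The Mechanism of the Batch Size Factor

Consider four one-dimensional losses with curvatures $0,1,2,5$. Their deviations from the mean curvature are $-2,-1,0,3$. One random deviation has mean square $7/2$. The sum of two, drawn without replacement, is uniform on $\{\pm1,\pm2,\pm3\}$ and has mean square $14/3$. The two mean squares are in the ratio $3:4$.

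**Intuitive explanation** Write the deviations in random order as $D_1,D_2,D_3,D_4$. They add up to zero, so

$$D_1^2=-D_1(D_2+D_3+D_4),\qquad (D_1+D_2)^2=-(D_1+D_2)(D_3+D_4).$$

The first right-hand side contains three products and the second contains four. Every product involves two different positions, so all have the same mean. This explains the ratio without using the values of the curvatures. In general the two counts are $n-1$ and $B(n-B)$.

## 3 Linear Stability Analysis

Let $f=\frac1n\sum_{i=1}^n f_i$ be a training error on $\mathbb R^d$, with $n\ge2$. Let $x^*$ be a global minimum at which every $\nabla f_i$ vanishes, and let $H_i=\nabla^2f_i(x^*)$. With learning rate $\eta$ and batch size $1\le B\le n$, the linearization of SGD at $x^*$ is

$$x_{t+1}=x_t-\frac{\eta}{B}\sum_{i\in\xi_t}H_i(x_t-x^*).\tag{1}$$

The batches $\xi_0,\xi_1,\dots$ are independent, uniformly random $B$-element subsets of $\{1,\dots,n\}$.

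**Definition 1** (Linear stability). The minimum $x^*$ is *linearly stable* if, for some constant $C$, the iteration (1) satisfies

$$\mathbb E\|x_t-x^*\|^2\le C\|x_0-x^*\|^2\qquad\text{for all }x_0\text{ and all }t\ge0.$$

This is the definition used in [7], whose proof places the origin at $x^*$.

### 3.1 Stochastic Gradient Descent

**Definition 2.** The mean and the variance of the Hessians are

$$H=\frac1n\sum_{i=1}^nH_i,\qquad \Sigma=\frac1n\sum_{i=1}^nH_i^2-H^2=\frac1n\sum_{i=1}^n(H_i-H)^2.$$

In the terminology of [7], $\lambda_{\max}(H)$ is the *sharpness* and $\lambda_{\max}(\Sigma^{1/2})$ is the *non-uniformity*.

**Theorem 1** (Wu, Ma and E [7]). *Put*

$$M=(I-\eta H)^2+\frac{\eta^2(n-B)}{B(n-1)}\,\Sigma.$$

*If $\lambda_{\max}(M)\le1$, then $x^*$ is linearly stable. For $d=1$, the converse also holds.*

See Appendix A for the proof.

### 3.2 Some Remarks

**Assumptions on the Hessians** The proof uses only that the $H_i$ are symmetric. They may be singular and need not commute. The cases $B=1$, $B=n$ and $\lambda_{\max}(M)=1$ need no separate treatment, and the stability constant is $C=1$.

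**Other products** The counting step uses only that the matrix product is bilinear, so it applies equally to the Kronecker product. For the update matrix $A_t=I-\frac\eta B\sum_{i\in\xi_t}H_i$, it gives

$$\mathbb E[A_t\otimes A_t]=(I-\eta H)\otimes(I-\eta H)+\frac{\eta^2(n-B)}{B(n-1)}\cdot\frac1n\sum_{i=1}^n(H_i-H)\otimes(H_i-H).$$

This is the matrix on which the exact mean-square criteria of [3, 5] are built.

## 4 Related Work and Discussion

Wu, Ma and E [7] prove Theorem 1 by computing the second moment of one step and iterating. We keep that outline and replace the computation. Theirs expands the uncentered update and inserts, without derivation, the identity

$$\mathbb E\Big(\sum_{i\in\xi_t}H_i\Big)^2=\frac{B(n-B)}{n(n-1)}\sum_{i=1}^nH_i^2+\frac{nB(B-1)}{n-1}H^2.$$

The result is then regrouped into $M$. We need neither this identity nor the regrouping.

Ma and Ying [3] characterized the stability of moments of every order through tensor powers of the update. Mulayoff and Michaeli [5] found the exact mean-square threshold for the learning rate. These results go beyond Theorem 1, but they do not shorten its proof, since their explicit second-moment formulas contain the same sampling calculation.

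**Sampling without replacement** That calculation is the finite population variance formula. Mishchenko, Khaled and Richtárik [4, Lemma 1] prove a vector version from pairwise covariances. Pozdnyakov and Steele [6] obtain the scalar version from martingales. The shortest earlier derivation we know is the familiar symmetry argument, presented for example by Duan [1, Section 3.1]. With $D_1,\dots,D_n$ the centered values in random order, it has three steps:

1. Split $\mathbb E(D_1+\dots+D_B)^2$ into $B\,\mathbb ED_1^2+B(B-1)\,\mathbb E[D_1D_2]$.
2. Use $D_1=-(D_2+\dots+D_n)$ to relate $\mathbb E[D_1D_2]$ to $\mathbb ED_1^2$.
3. Merge the diagonal and off-diagonal contributions, using $B-\frac{B(B-1)}{n-1}=\frac{B(n-B)}{n-1}$.

We borrow the random ordering and step 2. Our observation is that step 2 works just as easily for a block of $k$ terms as for one term, and then it gives the whole formula. Steps 1 and 3 are no longer needed.

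A related fact is recorded as well known by Freedman [2, Proposition 1(iv)]: the covariance of the means of two disjoint random groups does not depend on their sizes. He proves it from assignment probabilities and lists the variance formula as a separate item. The second equality in (2) below is this fact for a batch and its complement.

The earlier proofs are already short, so the saving is small in absolute terms. We have not seen the variance formula derived as in (2), although so elementary a device may have been noticed before in sampling theory.

## 5 Conclusion

We have proved the stability criterion of [7] at full strength from one identity, which pairs a mini-batch with the examples it omits. The identity also explains each factor in the weight of the noise term:

$$\frac{n-B}{B(n-1)}=\frac1{B^2}\cdot\frac{B(n-B)}{1\cdot(n-1)}.$$

The first factor comes from averaging over the batch. The second is the number of pairs with one example inside the batch and one outside, divided by the same number for a batch of size one.

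## A Proof of Theorem 1

Translate so that $x^*=0$. Let $D_1,\dots,D_n$ be the matrices $H_i-H$ in uniformly random order, and put $S_k=D_1+\dots+D_k$. Since $S_n=0$, and all pairs $(D_i,D_j)$ with $i\ne j$ have the same distribution,

$$\mathbb ES_k^2=-\mathbb E\big[(D_1+\dots+D_k)(D_{k+1}+\dots+D_n)\big]=-k(n-k)\,\mathbb E[D_1D_2].\tag{2}$$

At $k=1$ the left side is $\Sigma$. Hence $\mathbb ES_B^2=\frac{B(n-B)}{n-1}\Sigma$.

The first $B$ positions form a uniform batch. So (1) reads $x_{t+1}=A_tx_t$, where $A_t$ is symmetric, independent of $x_t$, and distributed as $(I-\eta H)-\frac\eta BS_B$. Because $\mathbb ES_B=0$, we have $\mathbb EA_t^2=(I-\eta H)^2+\frac{\eta^2}{B^2}\mathbb ES_B^2=M$. Therefore

$$\mathbb E\|x_{t+1}\|^2=\mathbb E\big[x_t^\top Mx_t\big]\le\lambda_{\max}(M)\,\mathbb E\|x_t\|^2.\tag{3}$$

If $\lambda_{\max}(M)\le1$, then $\mathbb E\|x_t\|^2\le\|x_0\|^2$ for all $t$, so $x^*$ is linearly stable. If $d=1$, then (3) is an equality and $\mathbb Ex_t^2=M^tx_0^2$, which is unbounded when $M>1$ and $x_0\ne0$. ∎
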